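# Loyal or Lucky: The Value of Switching Workers in Budgeted Rising Bandits with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rising bandits, the mean reward of an arm grows with use, and a fully informed player does best by playing a single arm. Huang, Liu and Xu recently applied this model to crowdsensing, where the arms are workers and each task draws a random cost in $[0,1]$ from a budget $B$. We ask whether a fully informed platform should still keep a single worker. It should not. The largest ratio between the optimal policy and the best single worker is $\log_2\ln B+O(1)$, however many workers are available. The same expression is the adaptivity gap of budgeted rested bandits with arbitrary reward curves. Both lower bounds hold even if all workers share any given nondegenerate cost distribution. As a function of what the best single worker earns, the worst ratio converges to a staircase with integer steps, which we locate. For concave learning curves, switching gains only an additive constant, independent of the budget, the pool size and the convergence times.

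## 1 Introduction

A mobile crowdsensing platform assigns tasks to participants whose work improves with practice. Each task takes a random amount of time, and the campaign ends when a time budget runs out. Huang, Liu and Xu [1] model this as a bandit with rising rewards and random costs.

Their benchmark replaces each cost by its mean. Their Lemma 1 shows that one worker nearly attains this benchmark, with a loss proportional to that worker's convergence time. This agrees with a basic theorem on rising bandits: with unit costs, a single arm is exactly optimal [2]. Neither result settles the case in which costs are random and training lasts as long as the campaign.

We ask: **how much can a platform that knows every learning curve and every cost distribution gain by switching workers?** One expects almost no gain. Switching discards experience, and past costs say nothing about future costs.

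However, a worker who happens to be fast completes extra tasks, and these are the worker's best ones. Suppose a worker is valuable only when running faster than average by a fraction of order $1/s$. The platform can spend much less than $s$ elsewhere without harming this chance. It needs about $s^2$ tasks to see whether the fast run is happening. If it is not, the platform can still try a worker whose scale exceeds $s^2$, almost for free. A budget $B$ has room for about $\log_2\ln B$ such squarings. The main work is to prove that no policy does better.

Our contributions are the following.

- We prove that the worst ratio of the optimal policy to the best single worker is $\log_2\ln B+O(1)$. The worst ratio to the best fixed sequence of workers is the same, even for non-monotone curves (Theorem 1).
- We determine how the ratio depends on the reward $V$ of the best single worker. It tends to $1$ for $V\gg\sqrt B$ and to $2$ just below $\sqrt B$. It then gains one more unit near each of $e^{-B^{1/2}},e^{-B^{3/4}},e^{-B^{7/8}},\dots$ (Theorem 2).
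- We show that the worst additive gain is $\Theta(\sqrt B)$ for rising curves and $O(1)$ for concave rising curves (Theorem 3). The second bound justifies the benchmark of [1] for its piecewise linear curves, with no dependence on the convergence times.

## 2 Related work

**Worker recruitment and rising bandits:** The model of [1] adds a budget to the increasing-then-converging bandits of Xia et al. [3]. Single-arm optimality for unit costs is due to Heidari, Kearns and Roth [2]. It supplies the comparator in later work on regret [4], [5], [6] and on competitive ratios [7]. We know of no earlier study of its failure under random costs.

**Knapsacks and adaptivity gaps:** In bandits with knapsacks [8], one resource and stationary rewards make a single arm optimal up to a constant. Stochastic knapsack has a constant adaptivity gap [9], also with correlated rewards [10]; see [11] for recent refinements. For general Markov arms, Gupta et al. [10] give constant-factor adaptive policies and show that switching can be necessary. In their model a pull changes the arm's reward state at random, whereas our curves are fixed.

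The closest quantitative results concern stochastic orienteering. Its gap was shown to be $O(\log\log B)$ in [12] and $\Omega(\sqrt{\log\log B})$ by Bansal and Nagarajan [13]. Their construction also uses doubly exponential scales, which it builds into distances and job sizes. Here every task can have the same bounded cost distribution, and we determine the gap up to an additive constant.

**Probabilistic tools:** Our policy uses Wald's sequential probability ratio test [14]. Lemma 3 is a version, for sums with an arbitrary bounded law, of the local tail bounds of Devroye and Lugosi [15]. Lemma 4 extends an entropy argument of Csiszár [16] to stopping times.

## 3 System Model

**Reward & Cost Feedback:** There are finitely many workers. The $n$-th task of worker $i$ has mean reward $\mu_i(n)\in[0,1]$ and cost $Y_{i,n}\in[0,1]$. The reward–cost pairs are independent across $(i,n)$. The costs of worker $i$ are identically distributed with mean $c_i\ge c$, where $c\in(0,1)$ is fixed. A curve $\mu_i$ is *rising* if it is nondecreasing. Put $S_{i,n}=\sum_{j\le n}Y_{i,j}$ and $F_i(n)=\sum_{j\le n}\mu_i(j)$, and interpolate $F_i$ linearly.

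**Budget Constraint:** A policy selects one worker per round. Let $W_t$ be the total cost of the first $t$ rounds. As in [1], round $t$ is *executed* if $W_{t-1}\le B$. For convenience the policy keeps selecting forever, but only executed rounds earn reward. Let $N_i$ be the number of executed tasks of worker $i$, and let $t_i\le\infty$ be the first round in which $i$ is selected.

A reward can be generated from its cost and an independent random variable. We may therefore regard every decision as a function of past costs and independent randomness.

**Objective:** Write $a_{i,n}=\mathbf P(N_i>n)$ and $p_{i,n}=\mathbf P(S_{i,n}\le B)$. The expected reward of a policy, and that of always selecting worker $i$, are
$$\sum_i\mathbb E F_i(N_i)=\sum_i\sum_{n\ge0}\mu_i(n+1)\,a_{i,n},\qquad V_i=\sum_{n\ge0}\mu_i(n+1)\,p_{i,n}.\tag{1}$$
Let $V=\max_iV_i$, which we assume is positive. Let $\mathrm{NA}$ and $\mathrm{OPT}$ be the suprema of the expected reward over fixed sequences of workers and over all policies. Thus $V\le\mathrm{NA}\le\mathrm{OPT}$. The benchmark of [1] is
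$$R^*=\max\Big\{\sum_iF_i(n_i):\ n_i\in\mathbb Z_{\ge0},\ \sum_ic_in_i\le B\Big\}.$$

Throughout, $B\ge2/c$. The constant $C$ may change from line to line. It and the constants in $O(\cdot)$ depend only on $c$, except in Section 4, where they depend on a fixed cost distribution.

We use three elementary facts. Let $M_i=S_{i,N_i}-c_iN_i$. Since $\operatorname{Var}Y_{i,1}\le c_i$, Wald's identities give
$$B\le\sum_ic_i\mathbb EN_i\le B+1,\qquad \mathbb EM_i=0,\qquad \mathbb E\Big(\sum_iM_i\Big)^2=\sum_i\mathbb EM_i^2\le B+1.\tag{2}$$
In the same way,
$$\mathbb E\,\#\{t\ge0:W_t\le b\}\le(b+1)/c\qquad(b\ge0).\tag{3}$$
Finally, for $x\in(0,1]$, convexity gives $\mathbb Ee^{-xY_{i,1}}\le1-c_i(1-e^{-x})\le e^{-cx/2}$. Hence the total cost $W$ of any $j$ adaptively chosen tasks satisfies
$$\mathbb Ee^{-xW}\le e^{-cxj/2}.\tag{4}$$

Call the first $q_i=\lfloor B/c_i\rfloor$ tasks of worker $i$ *ordinary*, and the later ones *extra*. Let $R^{\rm ord}$ be a policy's expected reward from ordinary tasks, and let $\bar R=\max_iF_i(B/c_i)$.

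**Lemma 1 (Ordinary tasks).**

*(a) For rising curves, $R^*\le\bar R\le\min\{V,R^*+1\}$ and $R^{\rm ord}\le(1+1/B)\bar R$. Moreover, $\mathrm{OPT}\le R^*+O(\sqrt B)$.*

*(b) For arbitrary curves, $R^{\rm ord}\le(52/c)\,\mathrm{NA}$.*

*Proof.* (a) The function $F_i$ is convex and vanishes at $0$, so $F_i(n)\le(c_in/B)\bar R$ for $n\le q_i$. This gives $R^*\le\bar R$ and, by (2), the bound on $R^{\rm ord}$. Jensen's inequality and (2) give $V_i\ge F_i(B/c_i)$. Also $F_i(B/c_i)\le F_i(q_i)+1\le R^*+1$.

The number of executed extra tasks is at most
$$\frac1c\sum_i(c_iN_i-B+1)_+\le\frac1c\Big(\sum_ic_iN_i-B+1\Big)_+\le\frac1c\Big(2+\Big|\sum_iM_i\Big|\Big).$$
Its mean is $O(\sqrt B)$ by (2). Since $\bar R\le B/c$, the last claim follows.

(b) On each sample path, pack the numbers $c_i\min\{N_i,q_i\}$ into bins of capacity $B$ so that at most one bin is half full or less. This uses at most $1+2\sum_ic_iN_i/B$ bins, and each bin is worth at most $R^*$. Hence $R^{\rm ord}\le4R^*$.

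Feige [17] proved that a sum $X$ of independent nonnegative variables, each of mean at most $1$, satisfies $\mathbf P(X<\mathbb EX+\delta)\ge\min\{\delta/(1+\delta),1/13\}$ for every $\delta>0$. Play an allocation attaining $R^*$ in a fixed order. All tasks but the last have total mean cost at most $B-c$. So the whole allocation is executed with probability at least $c/13$, and $\mathrm{NA}\ge cR^*/13$. ∎

**Remark:** A large gain from switching must therefore come from extra tasks, which $R^*$ does not count.

## 4 Algorithm Design

This section gives the instances and the policy behind our lower bounds. Fix any distribution $\mathcal D$ on $[0,1]$ with mean $\bar c\ge c$ and positive variance. All workers have cost distribution $\mathcal D$.

### 4.1 Overview of the Probation Policy

The platform hires novices one at a time, in increasing order of scale. Each novice is kept for as long as the observed costs are consistent with an unusually fast run. If all novices are dismissed, a veteran with constant reward finishes the campaign. All workers have the same stand-alone value, and the policy collects almost all of this value from each of them.

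### 4.2 The Probation Policy

#### 4.2.1 Learning Curves

For a scale $s\in[2/\bar c,\sqrt B]$, let
$$\theta=1/s,\qquad\lambda=-\ln\mathbb Ee^{-\theta Y}\in[\theta\bar c/2,\ \theta\bar c],\qquad\nu=\lceil B/(\bar c-\theta)\rceil .$$
A *novice of scale $s$* with plateau $\alpha\in(0,1]$ has the increasing-then-converging curve
$$\mu(n+1)=\alpha\,e^{\lambda(\min\{n,\nu\}-\nu)},\qquad n\ge0 .$$

#### 4.2.2 Dismissal Rule

Let $S_n$ be the cost of the novice's first $n$ tasks. Given $\varepsilon\in(0,1/2]$, the novice is dismissed after
$$\tau=\min\{n:\ \theta S_n-\lambda n\ge\ln(1/\varepsilon)\}$$
tasks.

> **Algorithm 1: Probation**
>
> 1. **Input:** novices with parameters $(s_1,\varepsilon_1),\dots,(s_J,\varepsilon_J)$, and possibly a veteran.
> 2. For $k=1,\dots,J$, select novice $k$ repeatedly until that novice is dismissed.
> 3. Then select the veteran, or any worker if there is no veteran.

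**Lemma 2 (One novice).** *Let $v$ be the expected reward of always selecting a given novice of scale $s$.*

*(a) $v\ge\alpha s\exp(-CB/s^2)$.*

*(b) $\mathbb E\tau\le Cs^2\ln(1/\varepsilon)$.*

*(c) If probation starts after an amount $w$ has been spent, with $w$ independent of the novice's costs, then the novice earns at least $\big(1-C\varepsilon-C(1+\mathbb Ew)/s\big)v$ in expectation.*

*(d) In a fixed sequence in which another worker is the first to receive $\lceil B/2\rceil$ tasks, the novice earns at most $CBe^{-\bar c\sqrt B/4}v$ in expectation.*

*Proof.* Let $\mathbf P_\theta$ make the costs i.i.d. with density $e^{\lambda-\theta y}$ relative to $\mathcal D$. The derivative in $\theta$ of the tilted mean is minus a variance, so this mean is at least $\bar c-\theta/4\ge\bar c/2$. Put
$$\Lambda=\alpha e^{\theta B-\lambda\nu},\qquad \omega_n=e^{-\theta(B-S_n)}\mathbf 1\{S_n\le B\}.$$
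For any event $E$ determined by the first $n$ costs,
$$\mu(n+1)\mathbf P(E,S_n\le B)\le\alpha e^{\lambda(n-\nu)}\mathbf P(E,S_n\le B)=\Lambda\,\mathbb E_\theta[\omega_n\mathbf 1_E],\tag{5}$$
with equality if $n\le\nu$.

By (3), the tilted walk visits an interval of length $x$ at most $2(x+1)/\bar c$ times in expectation. Summing over unit intervals gives $\mathbb E_\theta\sum_n\omega_n\le Cs$. Both bounds hold from any starting point.

(a) We have $\mathbb E_\theta S_\nu-B\ge3\theta\nu/4$ and $\theta^2\nu\ge1$. Hoeffding's inequality gives $\mathbf P_\theta(S_\nu>B)\ge1-1/e$. On this event the walk visits $[B-s,B]$ at least $\lfloor s\rfloor\ge s/2$ times before step $\nu$, and each visit has $\omega_n\ge1/e$. Hence
$$v\ge\Lambda s/9.\tag{6}$$
The claim follows because $\lambda\nu-\theta B\le2\theta^2B/\bar c+1$ and $\theta^2B\ge1$.

(b) The increments $\theta Y-\lambda$ are at most $1$. Their mean is $\ln\mathbb Ee^{-\theta(Y-\bar c)}\ge\ln(1+\theta^2\operatorname{Var}(Y)/3)\ge\theta^2/C$. Apply Wald's identity.

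(c) Condition on $w$. Task $n+1$ is executed exactly when $n<\tau$ and $S_n\le B-w$. By (5), the loss relative to $v$ is at most
$$\Lambda\,\mathbb E_\theta\sum_{n\ge\tau}\omega_n+\Lambda\,\mathbb E_\theta\#\{n:B-w<S_n\le B\}\le C\Lambda s\,\mathbf P_\theta(\tau<\infty)+C\Lambda(1+w).$$
Now use $\mathbf P_\theta(\tau<\infty)=\mathbb Ee^{\lambda\tau-\theta S_\tau}\le\varepsilon$ and (6).

(d) Let $n_0=\lceil B/2\rceil$. For $n<n_0$ we have $S_n\le B/2$, so by (5) the first $n_0$ tasks earn at most $\Lambda n_0e^{-\theta B/2}$. Every later task follows at least $n_0$ tasks of other workers. The later tasks thus earn at most
$$\sum_n\alpha e^{\lambda(n-\nu)}\mathbf P(S_{n+n_0}\le B)\le C\Lambda se^{-\lambda n_0}.$$
Use (6) and $\lambda n_0\ge\bar c\sqrt B/4$. ∎

#### 4.2.3 Choice of Scales

**Proposition 1.** *Let $s_1\ge\max\{e^9,2/\bar c\}$ and $J\ge1$ satisfy $2^J(\ln s_1+4\ln\ln s_1)\le\ln B$. There is an instance with $J$ novices for which*
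$$V\ge e^{-CB/s_1^2},\qquad\mathrm{OPT}\ge(J-C/\ln s_1)V,\qquad\mathrm{NA}\le\big(1+CJBe^{-\bar c\sqrt B/4}\big)V.$$
*Adding a veteran leaves $V$ unchanged and gives $\mathrm{OPT}\ge(J+1-C/\ln s_1)V$.*

*Proof.* Take $s_{k+1}=(s_k\ln s_k)^2$ and $\varepsilon_k=1/s_k$. Since $\ln s_k\ge9$, the quantity $\ln s_k+4\ln\ln s_k$ at most doubles at each step. Hence $s_J^2\le s_{J+1}\le B$.

Start with all plateaus equal to $1$, and lower them until every novice has the smallest of the original values. Call this value $V$. Lemma 2(a) and (d) give the bounds on $V$ and $\mathrm{NA}$.

Let $w_k$ be the total cost of the first $k-1$ probations. By Lemma 2(b),
$$\mathbb Ew_{k+1}\le Cs_k^2\ln s_k=Cs_{k+1}/\ln s_k .$$
By Lemma 2(c), novice $1$ loses a fraction at most $C/s_1$ of $V$, and novice $k+1$ loses a fraction at most $C/\ln s_k$. These fractions sum to at most $C/\ln s_1$, because $\ln s_{k+1}\ge2\ln s_k$.

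Give the veteran the constant curve whose stand-alone value is $V$. By Wald's identity, the veteran earns at least
$$V\,\frac{B-\mathbb Ew_{J+1}}{B+1}\ge V\,(1-C/\ln s_J).\qquad∎$$

## 5 Gap Analysis

We now return to arbitrary cost distributions and an arbitrary policy. The policy may interleave workers and rehire them.

### 5.1 Conditioning on a Fast Run

Fix a worker $i$ and an index $n\ge q_i$ with $p=p_{i,n}>0$. Write $S=S_{i,n}$ and $Y_j=Y_{i,j}$. Define the conditional law, the *slack* and the *scale* of this extra task by
$$\mathbf Q=\mathbf P(\,\cdot\mid S\le B),\qquad Z=B-S,\qquad s^2=\frac{n}{1+\ln(1/p)}.$$
Then $a_{i,n}/p_{i,n}=\mathbf Q(N_i>n)$. Hoeffding's inequality gives
$$p_{i,n}\le e^{-nc^2/2}\qquad(n\ge2B/c),\tag{7}$$
so $s^2\le2B/c$ for every $n$.

The next two lemmas show that a fast run leaves a slack of order at most $1+s$, and that it cannot be recognized in much fewer than $s^2$ tasks.

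**Lemma 3 (Small slack).** *For all $z\ge0$, $\ \mathbf Q(Z\ge z)\le\exp\big(1-z/(1+5s)\big)$.*

*Proof.* Let $G(b)=\mathbf P(S\le b)$. By iteration, it suffices to show that $G(b-1-5s)\le G(b)/e$ for every $b\le B$.

Suppose first that $G(b)\ge1/e$. Then $s^2\ge n/2$. Since $\mathbb ES\ge B-1$, Hoeffding's inequality gives $G(b-1-5s)\le e^{-50s^2/n}\le e^{-25}$, which is enough.

Now suppose that $0<G(b)<1/e$. Then $\ln(1/G(b))\ge\max\{1,\ln(1/p)\}\ge n/(2s^2)$. Write $\operatorname{Ent}(g)=\mathbb E[g\ln g]-\mathbb Eg\ln\mathbb Eg$, and let $\operatorname{Ent}_j$ be the entropy in $Y_j$ with the other costs fixed. We use two standard inequalities [18, Chapter 4]:
$$\operatorname{Ent}(g)\le\sum_j\mathbb E\operatorname{Ent}_j(g),\qquad\operatorname{Ent}(g)\le\mathbb E[g\ln(g/y)-g+y]\quad(y>0).$$

Let $f=(b-1-S)_+$. Fix all costs except $Y_j$, and let $u$ be the value of $f$ at $Y_j=0$. If $u=0$, then $\operatorname{Ent}_j(f^2)=0$. If $u>0$, then $S\le b$, and $x=f/u\in[0,1]$ satisfies
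$$u^2(2x^2\ln x-x^2+1)\le u^2(1-x)^2(2x+1)\le3(u-f)^2\le3,$$
where we used $\ln x\le x-1$. Taking $y=u^2$ gives $\operatorname{Ent}_j(f^2)\le3$. Therefore $\operatorname{Ent}(f^2)\le3nG(b)$.

On the other hand, $f$ vanishes outside $\{S\le b\}$, so Jensen's inequality gives $\operatorname{Ent}(f^2)\ge\mathbb Ef^2\cdot\ln(1/G(b))$. Thus $\mathbb Ef^2\le6s^2G(b)$, and
$$G(b-1-5s)=\mathbf P(f\ge5s)\le\tfrac6{25}G(b)\le G(b)/e.\qquad∎$$

Let $U$ collect the costs of all other workers and the independent randomness. Under $\mathbf Q$, the variable $U$ keeps its law and remains independent of worker $i$'s costs. Let $\mathcal G_j=\sigma(U,Y_1,\dots,Y_j)$.

**Lemma 4 (Slow detection).** *Let $\tau\le m$ be a $(\mathcal G_j)$-stopping time, where $1\le m\le s^2/4$. For every $E\in\mathcal G_\tau$ and $\delta\in(0,1]$,*
$$\mathbf Q(E)\le(1+\delta)\mathbf P(E)+\frac{12\,\mathbb E\tau}{\delta s^2}.$$

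*Proof.* The density of $\mathbf Q$ on $\mathcal G_j$ is $L_j=\mathbf P(S\le B\mid\mathcal G_j)/p$. Given $\mathcal G_j$, the $\mathbf Q$-law of $(Y_{j+1},\dots,Y_n)$ is a product law conditioned on a symmetric event of probability $pL_j$. Its relative entropy from the product law is $\ln(1/(pL_j))$.

Relative entropy from a product law is at least the sum of the relative entropies of the marginals, and here the $n-j$ marginals are equal. For $j<m\le n/4$, the conditional law of $Y_{j+1}$ therefore has relative entropy at most $(2/n)\ln(1/(pL_j))$.

Let $H\le\ln(1/p)$ be the relative entropy of $\mathbf Q$ from $\mathbf P$ on $\mathcal G_\tau$. The chain rule and $L\ln(1/L)\le1$ give
$$H\le\frac2n\sum_{j<m}\mathbb E\Big[\mathbf 1\{j<\tau\}L_j\ln\frac1{pL_j}\Big]\le\frac2{s^2}\big(\mathbb E_{\mathbf Q}\tau+\mathbb E\tau\big).\tag{8}$$
For a $\mathcal G_\tau$-measurable $X\in[0,1]$, the variational formula for relative entropy gives
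$$\delta\,\mathbb E_{\mathbf Q}X\le H+\ln\mathbb Ee^{\delta X}\le H+\delta(1+\delta)\mathbb EX.\tag{9}$$
Taking $X=\tau/m$ and $\delta=1$ yields $\mathbb E_{\mathbf Q}\tau\le2\mathbb E\tau+mH$. Substituting into (8) yields $H\le12\,\mathbb E\tau/s^2$. Finally, take $X=\mathbf 1_E$ in (9). ∎

The error in Lemma 4 is proportional to the number of tasks that the worker actually receives. This allows us to sum it over a pool of any size. Put $\psi(s)=\ln s-12\ln\ln s$.

**Proposition 2.** *There is a constant $s_0=s_0(c)$ with the following property. For each worker $i$ in a nonempty set $I$, choose $n_i\ge q_i$ with $p_{i,n_i}>0$. Let $s_i$ be the corresponding scale, and let $r_i=a_{i,n_i}/p_{i,n_i}$.*

*(a) If every $s_i<s_0$, then $\sum_{i\in I}r_i\le C$.*

*(b) If every $s_i\ge\sigma\ge s_0$, then*
$$\sum_{i\in I}r_i\le1+\Big\lfloor\log_2\frac{\ln(2B/c)}{2\psi(\sigma)}\Big\rfloor+\frac C{\ln\sigma}.$$

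*Proof.* Let $\mathbf Q_i$ and $Z_i$ correspond to $(i,n_i)$, and let $D_i=\{N_i>n_i\}$. Then $r_i=\mathbf Q_i(D_i)$. On $D_i$, the tasks of other workers that precede task $n_i+1$ of worker $i$ cost at most $Z_i$ in total. In particular, $W_{t_i-1}\le Z_i$.

The pair $(t_i,W_{t_i-1})$ does not depend on worker $i$'s costs. Lemma 3 therefore gives, for each $t\ge0$,
$$\mathbf Q_i(D_i,\ t_i=t+1)\le\mathbb E\Big[\mathbf 1\{t_i=t+1\}\exp\Big(1-\frac{W_t}{1+5s_i}\Big)\Big].\tag{10}$$
At most one worker has $t_i=t+1$. In case (a), taking $s_0\ge1$ and using (4), we obtain $\sum_ir_i\le\sum_{t\ge0}e^{1-ct/(12s_0)}\le C$.

For (b), define
$$\ell_i=\lceil s_i\ln^2s_i\rceil,\qquad m_i=\lfloor s_i^2/\ln^3s_i\rfloor .$$
Choose $s_0$ large enough that the following hold:

- $\sigma\le\ell_i$ and $4\ell_i\le m_i\le s_i^2/4<n_i$, and $m_i$ is nondecreasing in $s_i$;
- $s_i\le4t/\ln^2t$ for all $t\ge\ell_i$;
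- $\ln s_0\ge64$, and on $[s_0,\infty)$ the function $\psi$ is increasing with $\psi(s)\ge\frac12\ln s$.

Let $\tau_i$ count the rounds among the first $m_i$ that go to worker $i$. Let $E_i=\{\tau_i>m_i-2\ell_i\}$ be the event that $i$ receives nearly all of them. The proof has three steps.

**Step 1: reaching the extra task essentially requires $E_i$.** We show that
$$\sum_i\mathbf Q_i(D_i\setminus E_i)\le C/\sigma.\tag{11}$$
First consider late starts. For $t\ge\ell_i$ we have $1/(1+5s_i)\ge\ln^2t/(24t)$. By (10) and (4),
$$\sum_i\mathbf Q_i(D_i,\ t_i>\ell_i)\le\sum_{t\ge\sigma}e^{1-c\ln^2t/48}\le C/\sigma .$$

Next consider $t_i\le\ell_i$. Number the tasks of workers other than $i$ in time order. Let $W'$ be the total cost of those numbered $\ell_i+1,\dots,2\ell_i$, with $W'=\infty$ if they do not all occur. On $D_i\setminus E_i$ they all occur by round $m_i<n_i$, so $W'\le Z_i$.

These tasks come after round $\ell_i$, when the event $\{t_i\le\ell_i\}$ has already been decided. Conditioning on all of worker $i$'s costs does not change the cost laws of the others, so (4) still applies to $W'$. With $x=1/(12s_i)$, Lemma 3 gives $\mathbb E_{\mathbf Q_i}e^{xZ_i}\le1+e<4$. Hence
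$$\mathbf Q_i(t_i\le\ell_i,\ W'\le Z_i)\le\mathbb E_{\mathbf Q_i}\big[\mathbf 1\{t_i\le\ell_i\}e^{xZ_i}\big]e^{-cx\ell_i/2}\le4\,\mathbf P(t_i\le\ell_i)\,e^{-c\ln^2\ell_i/96}.$$
On this event $\ell_i\ge\max\{t_i,\sigma\}$, and the finite $t_i$ are distinct. The sum over $i$ is thus at most $4\sum_{t\ge1}e^{-c\ln^2\max\{t,\sigma\}/96}\le C/\sigma$. This proves (11).

**Step 2: a fast run barely raises the probability of $E_i$.** Whether worker $i$ receives a $(j+1)$-th task by round $m_i$ is determined by $\mathcal G_j$. So $\tau_i$ is a stopping time, and Lemma 4 applies to $E_i$ with $\delta_i=1/\ln s_i$.

Each round $t\le m_i$ given to worker $i$ adds
$$\frac{\ln s_i}{s_i^2}\le\frac4{m_i\ln^2m_i}\le\frac4{t'\ln^2t'},\qquad t'=\max\{t,\sigma\},$$
to $\sum_i\tau_i/(\delta_is_i^2)$. Every round goes to only one worker, so this sum is at most $C/\ln\sigma$. Consequently,
$$\sum_i\mathbf Q_i(E_i)\le\mathbb E\sum_i(1+\delta_i)\mathbf 1_{E_i}+\frac C{\ln\sigma}.\tag{12}$$

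**Step 3: few of the events $E_i$ occur together.** Suppose $E_i$ and $E_j$ both occur, with $i\ne j$ and $s_i\le s_j$. Worker $i$ receives more than $m_i/2$ of the first $m_j$ rounds, so $m_i<4\ell_j$.

If $s_j\le s_i^2$, then $\ell_j\le8s_j\ln^2s_i$, and this gives $s_j\ge s_i^2/(64\ln^5s_i)$. In every case, then, $s_j\ge s_i^2/\ln^6s_i$. With $x=\ln s_i$, it follows that
$$\psi(s_j)\ge2x-6\ln x-12\ln(2x)\ge2\psi(s_i).$$
Among the events that occur, the values $\psi(s_i)$ thus at least double from one to the next. They all lie between $\psi(\sigma)$ and $\frac12\ln(2B/c)$. Their number is therefore at most $1+\lfloor\log_2(\ln(2B/c)/(2\psi(\sigma)))\rfloor$, and the corresponding $\delta_i$ sum to at most $2/\psi(\sigma)\le4/\ln\sigma$. Combining this with (11) and (12) proves (b). ∎

### 5.2 The Multiplicative Gap

**Theorem 1.** *As $B\to\infty$,*
$$\sup_{\text{rising curves}}\frac{\mathrm{OPT}}V=\log_2\ln B+O(1),\qquad\sup_{\text{arbitrary curves}}\frac{\mathrm{OPT}}{\mathrm{NA}}=\log_2\ln B+O(1).$$
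*The suprema range over all finite pools and all cost distributions on $[0,1]$ with means at least $c$. Both lower bounds hold with rising curves and any fixed common cost distribution of positive variance, with the constant depending on that distribution.*

**Remark:** With unit costs both ratios equal $1$. Any fixed amount of cost noise makes them unbounded, and the leading term does not depend on that amount.

*Proof.* Fix a policy. Let $\rho_i$ be the supremum of $a_{i,n}/p_{i,n}$ over $n\ge q_i$ with $p_{i,n}>0$, and let $\rho_i=0$ if there is no such $n$. For any choice of the indices $n_i$, split the workers according to whether $s_i<s_0$, and apply Proposition 2 with $\sigma=s_0$. Taking suprema gives
$$\sum_i\rho_i\le\log_2\ln B+C.\tag{13}$$
By (1), the extra tasks earn at most $\sum_i\rho_iV_i\le(\log_2\ln B+C)V$. Adding the ordinary tasks by Lemma 1, and using $V\le\mathrm{NA}$, gives both upper bounds.

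For the lower bounds, apply Proposition 1 without the veteran, with $s_1$ constant and $J$ as large as allowed. Then $J=\log_2\ln B-O(1)$. ∎

Let $\Gamma(B,v)$ be the supremum of $\mathrm{OPT}/V$ over rising instances with $V\ge v$.

**Theorem 2.** *Let $B\to\infty$ and $v=v(B)\le B$.*

*(a) If $v/\sqrt B\to\infty$, then $\Gamma(B,v)\to1$.*

*(b) If $v/\sqrt B\to0$ and $v\ge\exp(-B^\beta)$ for some fixed $\beta<1/2$, then $\Gamma(B,v)\to2$.*

*(c) If $k\ge2$ is an integer and $1-2^{2-k}<\beta<1-2^{1-k}$, then $\Gamma(B,\exp(-B^\beta))\to k$.*

**Remark:** The full gap of Theorem 1 requires rewards that come from very rare fast runs. By contrast, switching can nearly double a reward of order $\sqrt B$.

*Proof.* Part (a) follows from Lemma 1(a).

For the lower bound in (c), apply Proposition 1 with the veteran, $J=k-1$ and $s_1=C'B^{(1-\beta)/2}$. A large constant $C'$ ensures $V\ge\exp(-B^\beta)$. The hypothesis holds for large $B$ because $2^{k-2}(1-\beta)<1$.

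For the upper bound in (c), let $\eta=\exp(-2B^\beta)$. By (7) and (13), the extra tasks with $p_{i,n}<\eta$ earn at most
$$\sum_i\rho_i\sum_{n:\,p_{i,n}<\eta}p_{i,n}\le(\log_2\ln B+C)\cdot C\big(B\eta+e^{-cB}\big)=o(V).$$
For large $B$, every other extra task has scale at least $\sigma=\frac12B^{(1-\beta)/2}$. Moreover,
$$\frac{\ln(2B/c)}{2\psi(\sigma)}\to\frac1{1-\beta}<2^{k-1}.$$
By (1) and Proposition 2(b), these tasks earn at most $(k-1+o(1))V$. The ordinary tasks earn at most $(1+1/B)V$. This proves (c).

The upper bound in (b) follows from (c) with $k=2$. For the lower bound, fix $z\ge2$. Take one novice with $s=\sqrt B/z$, $\varepsilon=1/z$ and $\alpha=1$, and a veteran of the same value. The probation costs at most $CB\ln z/z^2$ in expectation. Lemma 2 and the veteran's bound from the proof of Proposition 1 give
$$V\ge z^{-1}e^{-Cz^2}\sqrt B,\qquad\mathrm{OPT}\ge\big(2-C/z-o(1)\big)V.\tag{14}$$
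Let $B\to\infty$ and then $z\to\infty$. ∎

### 5.3 The Additive Gap

**Theorem 3.** *Over rising instances, $\sup(\mathrm{OPT}-V)=\Theta(\sqrt B)$. If every curve is rising and concave, then*
$$R^*\le V\le\mathrm{OPT}\le R^*+132/c^2.$$

**Remark:** The piecewise linear curves of [1] are concave, as are the exponential and polynomial curves in its experiments. For these curves, regret against $R^*$ and regret against the optimal policy differ by a constant, even if no worker converges within the budget.

*Proof.* The first claim follows from Lemma 1(a) and from (14) with $z$ a large constant. For the second, only the last inequality is new.

**Step 1: a quadratic bound on $F_i$.** The running mean $g(n)=F_i(n)/n$ is nondecreasing. It is also concave, a classical fact that follows by induction from the identity for forward differences
$$\Delta^2\mu_i(n)=(n+2)\Delta^2g(n)-(n-1)\Delta^2g(n-1).$$
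Interpolate $g$ linearly, and let $q=B/c_i\ge2$. Since $g$ is nondecreasing, $qg(q)\le F_i(q)\le\bar R$. A supporting line of $g$ at $q$ has slope $\kappa$ with $0\le\kappa\le1/(q-1)\le2/q$. With $u_i=c_iN_i$, we obtain
$$F_i(N_i)\le N_ig(q)+\kappa N_i(N_i-q)\le\frac{u_i}B\bar R+\frac{\kappa q}{c_i}\Big(\frac{u_i^2}B-u_i\Big).$$
Let $\varphi_i=u_i^2/B-u_i+M_i$. By (2), the policy earns at most
$$(1+1/B)\bar R+\frac2c\sum_i(\mathbb E\varphi_i)_+.\tag{15}$$

**Step 2: a pathwise bound on $\varphi_i$.** If $N_i=0$, then $\varphi_i=0$. Otherwise let $w=W_{t_i-1}\in[0,B]$ and $r=w/8$. We claim that
$$\varphi_i\le(r+M_i-u_i/2)_+-r+(4M_i^2+6u_i)/B.\tag{16}$$
If $u_i\le B/2$, then $\varphi_i\le M_i-u_i/2$, and (16) follows.

If $u_i>B/2$, put $y=B-u_i$, so that $\varphi_i=y^2/B-y+M_i$. Total spending is at most $B+1$, so $y\ge w+M_i-1\ge w/4+M_i-1$. The function $y^2/B-y$ decreases on $(-\infty,B/2]$. Therefore
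$$\varphi_i\le\frac{(w/4+M_i-1)^2}B-\frac w4+1\le-\frac w8+\frac{4M_i^2}B+3 .$$
Since $3\le6u_i/B$, this gives (16).

**Step 3: a supermartingale.** Define $h(x)=3e^{x/3-1}$ for $x\le3$ and $h(x)=x$ for $x\ge3$. Then $h$ is continuously differentiable and $h(x)\ge x_+$. Also $h''\le h'/3$ away from $x=3$, and $h'(x+\xi)\le e^{1/3}h'(x)$ for $\xi\le1$.

The quantity $r+M_i-u_i/2$ is the final value of a process that starts at $r$ and moves by $\xi=Y-3c_i/2\le1$ at each task of worker $i$. We have $\mathbb E\xi=-c_i/2$ and $\mathbb E\xi^2\le c_i$. Taylor's formula gives
$$\mathbb Eh(x+\xi)\le h(x)+h'(x)\big(-c_i/2+e^{1/3}c_i/6\big)\le h(x).$$
By optional stopping, the conditional mean of $(r+M_i-u_i/2)_+-r$, given the history when worker $i$ is first selected, is at most $h(r)-r\le2\cdot\mathbf 1\{w<24\}$.

The finite $t_i$ are distinct, so (16), (3) and (2) give
$$\sum_i(\mathbb E\varphi_i)_+\le2\cdot\frac{25}c+\frac{10(B+1)}B\le\frac{65}c.$$
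Substitute this into (15), and use $\bar R\le R^*+1$ and $\bar R/B\le1/c$. ∎

## 6 Conclusion

Random costs break the single-arm principle of rising bandits. A fully informed platform can gain a factor $\log_2\ln B+O(1)$ by putting workers on probation in turn, and no policy gains more. The gain needs non-concave learning curves: with concave curves, one worker is optimal up to an additive constant.

We have not determined the ratio at the boundaries between the steps of Theorem 2. It also remains open how much of the gain survives when the cost distributions must be learned.
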